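# Generic Reachability of 3-D Formations under Switched Complex Laplacians with Weight Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which 3-D formations can be reached by moving only the leaders. Each follower has exactly two neighbors, the network switches among the yaw, pitch, and roll complex Laplacians of Fang and Xie, and the weights are reset from the current relative positions at every switch. We answer the question for every localizable directed graph, under exact tracking and for end configurations that satisfy an explicit generic regularity condition. The graph determines clusters of agents, and one regular configuration can be steered to another if and only if each cluster undergoes an affine map. The maneuver can be made collision-free with $O(n)$ switches for $n$ agents. In particular, all regular configurations are mutually reachable if and only if no two agents cut off three followers from the leaders. On suitable graphs, three leaders therefore suffice for any number of followers. For a fixed number of leaders, the order of the number of switches is optimal.

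## I. Introduction

In formation maneuver control, a few leaders plan the motion and the followers maintain local geometric constraints. The constraints decide which formations the leaders can produce. Complex Laplacians allow planar similarities [2], and stress matrices allow all affine maps of 3-D space with four leaders [3]. Fang and Xie [1] describe a 3-D position by one complex and one real coordinate, so that two neighbors per follower are enough. To rotate about different axes, they switch among a yaw, a pitch, and a roll mode.

In these methods, richer shapes require more leaders. With $m$ leaders, the target formations in [1] lie in three subspaces of dimension $3m$, and the condition given there for arbitrary follower shapes needs at least as many leaders as followers. Later work obtains non-uniform scaling with two leaders [4], and partly independent affine motions of designed clusters by placing leaders in each cluster [5]. The closest work is that of Zhou et al. [6]. They rebuild the weights from the current formation whenever the rotation axis changes, and show that their maneuvers keep the formation similar to the nominal one.

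We apply the weight reset of [6] to the modes of [1] and ask for the entire reachable set. A motion made in one mode is not undone by reversing the leaders in another, so deformations can accumulate. Under exact tracking on a localizable graph, we obtain three results for *regular* configurations, which are generic.

First, the only obstruction to reachability is that certain clusters of agents move affinely. Second, every permitted target can be reached without collision in $O(n)$ stages, and the count we obtain has optimal order for fixed $m$. Third, the obstruction disappears exactly when no two agents cut off three followers. Thus two leaders produce the affine images of a formation, while three leaders on a suitable graph produce all regular formations.

The mechanism is a geometric phase, as in locomotion [7]. It differs from leader-based controllability through the followers' dynamics [8], [9], because here all constraints hold at all times and the formation stops when the leaders stop. It also differs from [10], where the edge weights are control inputs, and from [11], where any agent can be selected to move.

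Section II formulates the problem. Section III finds the invariants, and Section IV constructs the maneuvers. Section V gives the graph condition and the limitations. Examples and the conclusion are in Sections VI and VII.

## II. Preliminaries and Problem Statement

### A. Notations

The leaders are $1,\dots,m$ and the followers form $\mathcal V_F=\{m+1,\dots,n\}$, where $2\le m<n$. Each follower has directed edges to exactly two other agents, its neighbors. Directed cycles are allowed.

A configuration is $q=(x,y,z)\in(\mathbb R^n)^3$, and agent $i$ is at $q_i=(x_i,y_i,z_i)^T$. Maps of $\mathbb R^3$ act on configurations agent by agent. We write $q\sim q'$ if $q'$ is the image of $q$ under an invertible affine map. Let $\iota^2=-1$, let $\mathbf 1$ be the all-one vector, and let $v|_C$ be the restriction of $v$ to an index set $C$. Orthogonality means $c^Tv=0$, without conjugation.

A property is *generic* on a vector space if it holds outside a proper algebraic subset. Finitely many generic properties hold together generically. We use the following standard facts [15], [16]:

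- the theorem on the dimension of fibers;
- the projection $\mathbb{CP}^1\times\mathbb C^k\to\mathbb C^k$ maps algebraic sets to algebraic sets;
- polynomial images of semialgebraic sets are semialgebraic, and a dense semialgebraic set has dense interior.

### B. Complex Constraint

For $u\in\mathbb C^n$, define the $(n-m)\times n$ matrix $W(u)=[W_{fl}(u)\ \ W_{ff}(u)]$ by

$$
[W(u)v]_i=(u_k-u_i)(v_j-v_i)-(u_j-u_i)(v_k-v_i), \tag{1}
$$

where $j,k$ are the neighbors of follower $i$. Up to row scaling, this is the matrix of [1], whose weights are $w_{ij}=1/(u_j-u_i)$ and $w_{ik}=-1/(u_k-u_i)$.

Let $K(u)=\ker W(u)$. The kernel is taken in $\mathbb C^n$ for a complex coordinate and in $\mathbb R^n$ for a real one. Since $W(u)v=-W(v)u$,

$$
\mathbf 1,u\in K(u),\qquad v\in K(u)\iff u\in K(v). \tag{2}
$$

We call $u$ *admissible* if the homogeneous polynomial

$$
g(u)=\det W_{ff}(u)\prod_{i<j}(u_i-u_j)
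$$

is nonzero at $u$. Then $\dim K(u)=m$, and a vector of $K(u)$ is determined by its leader entries.

**Assumption 1.** The graph is localizable, i.e., $W_{ff}(u)$ is invertible for at least one $u\in\mathbb C^n$.

This assumption is in force throughout. It makes admissibility generic on $\mathbb R^n$ and on $\mathbb C^n$. If $u$ is admissible and $v$ is arbitrary, then $v+\lambda u$ is admissible for all but finitely many $\lambda$, because $g(v+\lambda u)$ has leading coefficient $g(u)$.

### C. Switching and Control Objective

The yaw, pitch, and roll modes use, respectively, the coordinates

$$
(p,\tau)=(x+\iota y,\ z),\qquad (x+\iota z,\ y),\qquad (y+\iota z,\ x).
$$

A configuration is *switchable* if all six vectors are admissible.

**Definition 1.** A *stage* in a given mode is a smooth path whose initial coordinates $p^0,\tau^0$ are admissible and which satisfies

$$
p(t)\in K(p^0),\qquad \tau(t)\in K(\tau^0). \tag{3}
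$$

A *maneuver* is a finite concatenation of stages.

A stage is executed by the velocity-feedback protocol of [1]. The leaders announce the mode, and follower $i$ computes $w_{ij},w_{ik}$ from its two current relative positions. It then applies

$$
\dot p_i=\frac{w_{ij}\big(\dot p_j-\kappa(p_i-p_j)\big)+w_{ik}\big(\dot p_k-\kappa(p_i-p_k)\big)}{w_{ij}+w_{ik}},\qquad \kappa>0,
$$

and the same law, with the weights of $\tau^0$, for $\tau_i$. The error $W(p^0)p(t)$ obeys $\dot e=-\kappa e$ and starts at zero, and likewise for $\tau$. Hence (3) holds for every motion of the leaders. After a change of time, each stage starts and ends at rest and respects any given speed bound.

The objective is to decide, for given $q$ and $q'$, whether some maneuver leads from $q$ to $q'$, and how many stages are needed.

## III. Structure of the Constraints

### A. Clusters

For nonempty $S\subseteq\mathcal V_F$, let $\bar S$ consist of $S$ and the neighbors of its members. For admissible $u$, the rows of $W(u)$ indexed by $S$ are independent, supported on $\bar S$, and orthogonal to $\mathbf 1$ and $u$. Therefore

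$$
|\bar S|\ge |S|+2. \tag{4}
$$

We call $S$ *tight* if equality holds. Let $S_1,\dots,S_N$ be the maximal tight sets. The sets $C_\alpha=\bar S_\alpha$ are the *clusters*. A cluster is *large* if it has at least four agents. Let $B$ be the number of large clusters, and put

$$
d=m+N+B.
$$

Let $R_\alpha(u)$ be the space of vectors supported on $C_\alpha$ and orthogonal to $\mathbf 1$ and $u$.

**Lemma 1.** (i) The sets $S_\alpha$ partition $\mathcal V_F$. If $|J|\ge2$ and $D_\alpha\subseteq C_\alpha$ for $\alpha\in J$, then

$$
\Big|\bigcup_{\alpha\in J}D_\alpha\Big|\ge 3+\sum_{\alpha\in J}(|D_\alpha|-2). \tag{5}
$$

(ii) For admissible $u$, the row space of $W(u)$ is $\bigoplus_\alpha R_\alpha(u)$. Hence $v\in K(u)$ if and only if, for each $\alpha$, there is a number $\sigma_\alpha$ such that $v-\sigma_\alpha u$ is constant on $C_\alpha$.

*Proof.* Singletons are tight. If tight sets $S,T$ intersect, then (4) gives $|\bar S\cap\bar T|\ge|S\cap T|+2$. Thus $|\bar S\cup\bar T|\le|S\cup T|+2$, and $S\cup T$ is tight. This proves the partition.

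A union of two or more maximal tight sets is not tight, which is (5) for $D_\alpha=C_\alpha$. Deleting an element from one $D_\alpha$ lowers the right side by one and the left side by at most one. This proves (i).

The rows indexed by $S_\alpha$ are $|C_\alpha|-2$ independent vectors in $R_\alpha(u)$, so they form a basis of it. All rows of $W(u)$ are independent, and (ii) follows. ∎

We call $\sigma_\alpha$ the *slope* of $v$ on $C_\alpha$. Since $\sum_\alpha(|C_\alpha|-2)=n-m$, we have $d\le n$, with equality exactly when no cluster has more than four agents.

For real vectors $u_1,\dots,u_r$, define

$$
E(u_1,\dots,u_r)=\big\{v\in\mathbb R^n:\ v|_{C_\alpha}\in\operatorname{span}(\mathbf 1,u_1,\dots,u_r)|_{C_\alpha}\text{ for all }\alpha\big\}.
$$

Thus $K(u)=E(u)$ for real admissible $u$. Let $\rho_\alpha$ be the dimension of the displayed span on $C_\alpha$. If $u_1$ is admissible, the orthogonal complement of $E(u_1,\dots,u_r)$ is a direct sum of subspaces of the $R_\alpha(u_1)$, of dimensions $|C_\alpha|-\rho_\alpha$. Hence

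$$
\dim E(u_1,\dots,u_r)=m+\sum_\alpha(\rho_\alpha-2). \tag{6}
$$

Write $E(q)=E(x,y,z)$. Then $q'\in E(q)^3$ means that every cluster of $q'$ is an affine image of the same cluster of $q$. The affine map may depend on the cluster.

**Theorem 1.** Under Assumption 1, every maneuver starting at $q$ stays in $E(q)^3$.

*Proof.* By Lemma 1(ii), during a stage each cluster satisfies $p(t)=a(t)p^0+b(t)$ and $\tau(t)=c(t)\tau^0+e(t)$. This is an affine map of $\mathbb R^3$, and affine maps compose. ∎

### B. Regular Configurations

Let $\Omega$ be the complex vector space of tuples $\omega=(\omega_1,\dots,\omega_N)$ such that

$$
\omega_\alpha\in\mathbb C^n\text{ is supported on }C_\alpha,\qquad \mathbf 1^T\omega_\alpha=0,\qquad \sum_\alpha\omega_\alpha=0.
$$

It depends only on the graph. Define $H(u):\Omega\to\mathbb C^N$ by $H(u)\omega=(u^T\omega_\alpha)_\alpha$. A pair $(x,y)$ is *nonsingular* if $H(tx+sy)$ is injective for all $(t,s)\in\mathbb C^2\setminus\{0\}$.

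**Definition 2.** A configuration $q=(x,y,z)$ is *regular* if

- (R1) it is switchable;
- (R2) no cluster is collinear, and no large cluster is coplanar;
- (R3) the pair $(x,y)$ is nonsingular.

**Lemma 2.** The singular pairs form a proper algebraic subset of $(\mathbb R^n)^2$. Consequently, the non-regular configurations form a proper algebraic subset of $(\mathbb R^n)^3$.

*Proof.* Let $Z\subseteq\mathbb C^n$ be the algebraic cone on which $H(u)$ is not injective. We first show that $\dim Z\le n-2$.

Let $u\in Z$. The nonzero components of a nonzero element of $\ker H(u)$ are linearly dependent. Pass to a minimal dependent subfamily, indexed by $J$, and rescale its members. This gives $\omega\in\ker H(u)$ with exactly $|J|\ge2$ nonzero components, which have rank $|J|-1$.

Let $D_\alpha$ be their supports and $D$ the union. By minimality, the $D_\alpha$ cannot be split into two groups with disjoint unions. Hence the zero-sum vectors supported on the individual $D_\alpha$ span all zero-sum vectors on $D$. Let $\Omega'\subseteq\Omega$ consist of the tuples whose components are supported on $D_\alpha$ for $\alpha\in J$ and vanish otherwise. By (5),

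$$
\dim\Omega'=\sum_{\alpha\in J}(|D_\alpha|-1)-(|D|-1)\le|J|-2.
$$

Now fix $J$ and the $D_\alpha$. Consider all $(\omega,u)\in\Omega'\times\mathbb C^n$ such that the components of $\omega$ have rank $|J|-1$ and $H(u)\omega=0$. This set has dimension at most $(|J|-2)+(n-|J|+1)=n-1$. Its nonempty fibers over $u$ have dimension at least one, because $\omega$ can be scaled. Its projection to $\mathbb C^n$ therefore has dimension at most $n-2$. Finitely many such projections cover $Z$, so $\dim Z\le n-2$.

It follows that $\{([t:s],x,y):tx+sy\in Z\}$ has dimension at most $2n-1$. Its projection to $\mathbb C^{2n}$ is a proper algebraic set, which cannot contain $\mathbb R^{2n}$. Finally, (R1) and (R2) also fail on proper algebraic sets. ∎

**Remark 1.** The count (4) is classical in scene analysis [12], and it is the convexity axiom for the hypertrees of Castravet and Tevelev [13]. They show that the constraints of an irreducible hypertree degenerate along a hypersurface. The bound on $\dim Z$ is the complementary statement for the strict count (5).

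### C. Span of the Constraint Kernels

Each kernel has dimension only $m$. The next lemma shows that the kernels obtained from different horizontal directions together span everything that the clusters allow.

**Lemma 3.** Let $(x,y)$ be a real nonsingular pair with $x$ admissible. Let $\Sigma$ be the cofinite set of real $s$ for which $x+sy$ is admissible. Then:

(i) $\sum_{s\in\Sigma}K(x+sy)=E(x,y)$;

(ii) for some $s\in\Sigma$, the space $K(x+sy)$ contains a vector whose $N$ slopes are pairwise distinct.

*Proof.* We claim that a vector $f\in\mathbb C^N$ lying in the range of $H(x+sy)$ for infinitely many $s$ is zero.

The minors of order $\dim\Omega+1$ of $[H(tx+sy)\ \ f]$ are homogeneous in $(t,s)$ and vanish at infinitely many points of $\mathbb{CP}^1$. They therefore vanish identically. By nonsingularity, $H(tx+sy)\omega=f$ has a unique solution $\omega(t,s)$ for every $(t,s)\ne0$. It is holomorphic by Cramer's rule. The entire function $\omega(1,s)$ equals $s^{-1}\omega(1/s,1)$ for $s\neq 0$, so it tends to zero at infinity. By Liouville's theorem it vanishes, and $f=0$.

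(i) Each $K(x+sy)$ lies in $E(x,y)$ by Lemma 1(ii). Conversely, let $c\in\mathbb R^n$ be orthogonal to all these kernels. For $s\in\Sigma$, write $c=\sum_\alpha c_\alpha(s)$ with $c_\alpha(s)\in R_\alpha(x+sy)$. The tuple $(c_\alpha(0)-c_\alpha(s))_\alpha$ lies in $\Omega$. Its image under $H(x+sy)$ is $sf$, where $f=(y^Tc_\alpha(0))_\alpha$. The claim gives $f=0$. Thus every $c_\alpha(0)$ is orthogonal to $\mathbf 1,x,y$, and $c$ is orthogonal to $E(x,y)$.

(ii) Let $u=x+sy$ with $s\in\Sigma$, and suppose that $\sigma_\alpha=\sigma_\beta$ on all of $K(u)$ for some $\alpha\ne\beta$. Let $f$ have entries $f_\alpha=1$, $f_\beta=-1$, and zero otherwise. Choose zero-sum vectors $b_\gamma$ supported on $C_\gamma$ with $u^Tb_\gamma=f_\gamma$. For $v\in K(u)$,

$$
\sum_\gamma b_\gamma^Tv=\sigma_\alpha-\sigma_\beta=0.
$$

Hence $\sum b_\gamma=\sum c_\gamma$ for some $c_\gamma\in R_\gamma(u)$, and $H(u)$ maps $(b_\gamma-c_\gamma)_\gamma\in\Omega$ to $f$. By the claim, this happens for only finitely many $s$. Choose $s\in\Sigma$ outside these finite sets for all pairs $\alpha\neq\beta$. All the functionals $\sigma_\alpha-\sigma_\beta$ are then nonzero on $K(u)$, and a generic vector has distinct slopes. ∎

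## IV. Formation Maneuver Design in 3-D Space

### A. Affine Maneuvers

**Lemma 4 (Collision Avoidance).** Let $q,q'$ be switchable, and suppose that $p'\in K(p)$ and $\tau'\in K(\tau)$ in some mode. Then a collision-free stage in that mode leads from $q$ to $q'$, and another leads back.

*Proof.* Two given entries of $p+\lambda(p'-p)$ coincide for at most one $\lambda\in\mathbb C$, and this value is neither $0$ nor $1$. Move $\lambda$ from $0$ to $1$ along a smooth path avoiding these finitely many points, and interpolate $\tau$ linearly. The hypothesis is symmetric by (2). ∎

**Lemma 5.** If $q\sim q'$ are switchable, then a collision-free maneuver of at most $12$ yaw and pitch stages leads from $q$ to $q'$.

*Proof.* A translation preserves switchability and can be included in the last stage. So let $q'=Aq$ with $A$ invertible. Let $\mathcal Y$ and $\mathcal P$ be the linear spaces of real matrices of the respective forms

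$$
\begin{bmatrix}a&-b&0\\ b&a&0\\0&0&c\end{bmatrix},\qquad
\begin{bmatrix}a&0&-b\\0&c&0\\ b&0&a\end{bmatrix}.
$$

They multiply $p$ and $\tau$ by scalars in the yaw and pitch modes, respectively. By Lemma 4, applying such a matrix takes one reversible stage if both ends are switchable.

Every invertible matrix equals $Q_1\operatorname{diag}(a,b,c)Q_2$ with $Q_1,Q_2\in SO(3)$. Euler angles give $Q_1\in\mathcal{PYP}$ and $Q_2\in\mathcal{YPY}$. Also,

$$
\operatorname{diag}(a,b,c)=\operatorname{diag}(a,b,a)\operatorname{diag}(1,1,c/a)\in\mathcal{PY}.
$$

Both spaces are closed under multiplication. Hence the image of the product map $(\mathcal P\times\mathcal Y)^3\to\mathbb R^{3\times3}$ contains every invertible matrix.

For generic factors, all six successive images of $q$ are switchable, since this holds when all factors are the identity. The products of the tuples with this property form a dense semialgebraic set $\mathcal M(q)$, which has dense interior. The same is true of $\mathcal M(q')$. Choose $M\in\mathcal M(q)$ with $MA^{-1}\in\mathcal M(q')$. Both $q$ and $q'$ are joined to $Mq$ by six reversible stages. ∎

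### B. Change of One Coordinate

**Definition 3.** A *move* is a replacement $(x,y,u)\to(x,y,u')$, where $x,u,u'$ are admissible and $u'\in K(u)$. A *chain* is a sequence of moves and invertible affine maps. Its *length* is the number of moves.

Chains are reversible by (2). Their intermediate configurations need not be switchable.

**Lemma 6.** Two switchable configurations joined by a chain of length $k$ are joined by a collision-free maneuver of at most $13k+12$ yaw and pitch stages.

*Proof.* For a move $(x,y,u)\to(x,y,u')$, put $\tilde x=ax+by$ and $\tilde y=cx+ey$. We claim that $(\tilde x,\tilde y,u)$ and $(\tilde x,\tilde y,u')$ are switchable for generic real $(a,b,c,e)$. It is enough to satisfy each condition separately.

The vectors $\tilde x$ and $\tilde x+\iota\tilde y$ are admissible at $(1,0,0,0)$, and $\tilde y$ is admissible at $(0,0,1,0)$. The vectors $\tilde x+\iota u$ and $\tilde y+\iota u$, and their analogues for $u'$, are admissible at $(0,0,0,0)$. This proves the claim, and we may also require $ae\ne bc$.

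After this affine change, each move is one yaw stage by Lemma 4. Lemma 5 supplies the $k+1$ affine connections. ∎

**Lemma 7 (Shear).** Let $y$ and $u=x+sy$ be admissible, with $s$ real, and let $v\in K(u)$. For every $z$, a chain of length two joins $(x,y,z)$ to $(x,y,z+v)$.

*Proof.* Choose a real $\lambda$ such that $u'=v+\lambda u$ is admissible. Then

$$
(x,y,z)\sim(y,z-\lambda u,u)\to(y,z-\lambda u,u')\sim(y,z+v,u')\to(y,z+v,u)\sim(x,y,z+v).
$$

The second move is valid by (2). ∎

This pattern of changing one coordinate, adding it to another, and restoring it is familiar from three-register computation [14]. Shears preserve the volumes of tetrahedra inside clusters. To match those volumes, the next proof makes all large clusters thin.

**Lemma 8.** Let $x,y$ be admissible and form a nonsingular pair, and let $\mathbf 1,x,y$ be independent on every cluster. Suppose that $(x,y,z)$ and $(x,y,z')$ satisfy (R2) and that $z'\in E(x,y,z)$. Then a chain of length at most $2(N+B+1)$ joins them.

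*Proof.* By (6), $\dim E(x,y)=m+N$. Each kernel in Lemma 3(i) has dimension $m$, so at most $N+1$ of them span $E(x,y)$. By Lemma 7, any vector of $E(x,y)$ can be added to the third coordinate with at most $2(N+1)$ moves.

Let $E=E(x,y,z)$, and number the large clusters $1,\dots,B$. For $w\in E$ and $\beta\le B$, let $h_\beta(w)$ be the coefficient of $z$ in the unique expansion of $w|_{C_\beta}$ in $\mathbf 1,x,y,z$. The map $h:E\to\mathbb R^B$ has kernel $E(x,y)$. If $B=0$, we are done. Otherwise it suffices to reach a common value of $h$ from $z$ and from $z'$, with $B$ moves each. By (R2), all entries of $h(z)$ and $h(z')$ are nonzero.

By Lemma 3(ii), choose an admissible $u^0=x+sy$ and $v^0\in K(u^0)$ with distinct slopes. Take a small neighborhood $\mathcal U$ of $u^0$ in $E$, consisting of admissible vectors. For $u\in\mathcal U$, let $v(u)\in K(u)\subseteq E$ have the same leader entries as $v^0$. The vector $v(u)$ and its slopes $\sigma_\beta(u)$ are smooth in $u$. We shrink $\mathcal U$ so that the slopes stay distinct.

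Start from $w_0\in\{z,z'\}$. For $\varepsilon\in\mathbb R^B$ and $\alpha=1,\dots,B$, define

$$
u_\alpha=u^0+\eta_\alpha w_{\alpha-1},\qquad
w_\alpha=v(u_\alpha)+\big(\varepsilon_\alpha-\sigma_\alpha(u_\alpha)\big)u_\alpha .
$$

The constants $\eta_\alpha\ne0$ are chosen successively, so small that $u_\alpha\in\mathcal U$ when $\varepsilon=0$. The recursion is then defined and smooth for $\varepsilon$ near zero. Since $h(u^0)=0$,

$$
h_\beta(w_\alpha)=\eta_\alpha\big(\sigma_\beta(u_\alpha)-\sigma_\alpha(u_\alpha)+\varepsilon_\alpha\big)\,h_\beta(w_{\alpha-1}).
$$

The bracket equals $\varepsilon_\beta$ for $\alpha=\beta$, and it is nonzero at $\varepsilon=0$ otherwise. Thus $h_\beta(w_B)=\varepsilon_\beta\phi_\beta(\varepsilon)$, where $\phi_\beta$ is smooth and $\phi_\beta(0)\ne0$. The map $\varepsilon\mapsto h(w_B)$ fixes zero and has an invertible diagonal Jacobian there. It is a local diffeomorphism.

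For fixed $\varepsilon_1,\dots,\varepsilon_{\alpha-1}$, the vector $w_\alpha$ is admissible for all but finitely many $\varepsilon_\alpha$. So for almost every small $\varepsilon$, the steps

$$
(x,y,w_{\alpha-1})\sim(x,y,u_\alpha)\to(x,y,w_\alpha),\qquad \alpha=1,\dots,B,
$$

form a chain. Hence almost every sufficiently small value of $h$ is attained from $z$, and also from $z'$. Choose a common one. ∎

### C. Reachable Formations

**Theorem 2.** Suppose Assumption 1 holds, and let $q$ be regular.

(i) A regular configuration $q'$ is reachable from $q$ if and only if $q'\in E(q)^3$. In that case it is reached by a collision-free maneuver of at most $156d\le156n$ stages, using only the yaw and pitch modes.

(ii) The space $E(q)^3$ has dimension $3d$. Almost every configuration in it is regular and requires at least $d/m$ stages.

*Proof.* (i) Necessity is Theorem 1. For sufficiency, let $E=E(q)$. Any $\hat q\in E^3$ satisfying (R2) has $E(\hat q)=E$, because on each cluster the two spans are nested and have equal dimension.

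Call a configuration in $E^3$ *balanced* if

- it satisfies (R2) and its three coordinates are admissible;
- any two of its coordinates form a nonsingular pair;
- any two of its coordinates, together with $\mathbf 1$, are independent on every cluster.

By Lemma 2, the unbalanced configurations form an algebraic subset of $E^3$. By Lemma 8 and a permutation of coordinates, two balanced configurations that differ in one coordinate are joined by a chain of length at most $2(N+B+1)$.

For a generic matrix $A$, the configuration $Aq$ is balanced, because each requirement holds for some $A$. The identity works for the first. For a given pair of coordinates, a permutation works for the second. For a given pair and cluster, a suitable rotation works for the third. The same holds for $q'$. Since chains include affine maps, we may construct the chain as if $q=(x,y,z)$ and $q'$ were balanced.

For generic $q''=(x'',y'',z'')\in E^3$, the configurations

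$$
(x,y,z''),\qquad (x,y'',z''),\qquad (x'',y'',z'')
$$

are all balanced, since this is true for $q''=q$. The same argument applies with $q'$ in place of $q$, and we choose one $q''$ that works for both.

Six changes of one coordinate now lead from $q$ through $q''$ to $q'$. Since $m\ge2$, the chain has length at most $12(N+B+1)\le12(d-1)$. Lemma 6, applied to the original end configurations, gives at most $156(d-1)+12$ stages.

(ii) By (6) and (R2), $\dim E=d$. The non-regular configurations in $E^3$ form an algebraic subset that misses $q$, so they have measure zero.

For a fixed sequence of $k$ modes, the final configuration is a smooth function of the leaders' positions at the ends of the stages. This function maps an open subset of $\mathbb R^{3mk}$ into $E^3$. If $k<d/m$, its image has measure zero. There are finitely many such mode sequences. ∎

## V. Discussion

### A. Arbitrary Shapes with Few Leaders

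We say that two agents *cut off* a follower, other than themselves, if every directed path from that follower to a leader contains one of the two.

**Theorem 3.** Suppose Assumption 1 holds.

(i) If no two agents cut off three or more followers, then any regular configuration can be steered to any other without collision in at most $156n$ stages. Almost every target requires at least $n/m$ stages.

(ii) Otherwise, the reachable set of every configuration lies in a proper linear subspace of $(\mathbb R^n)^3$.

*Proof.* A tight set $S$ is cut off by the two agents of $\bar S\setminus S$. Conversely, let $S\ne\emptyset$ be the set of all followers cut off by $a,b$. Every neighbor of a member of $S$ lies in $S\cup\{a,b\}$, so $S$ is tight by (4). The hypothesis of (i) therefore says that every cluster has at most four agents.

In that case $d=n$, so $E(q)=\mathbb R^n$ for regular $q$, and Theorem 2 applies. Otherwise some cluster has at least five agents. The restriction of $E(q)$ to it has dimension at most four, and Theorem 1 gives (ii). ∎

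With two leaders, $\mathcal V_F$ is tight and all agents form one cluster. The regular configurations reachable from a regular $q$ are then exactly its regular affine images. Hence the conclusion of Theorem 3(i) requires three leaders when $n\ge5$. Section VI-B shows that three are enough for every $n\ge4$.

### B. Role of the Resets and Limitations

Both switching and resetting are needed. If $u,u'$ are admissible and $u'\in K(u)$, then $K(u')=K(u)$ by Lemma 1(ii). Resets within a single mode, or in the planar setting of [1], therefore add nothing.

With constant nominal weights, even rotations generally fail to compose under exact tracking. A yaw by $\theta$ replaces $y$ by $x\sin\theta+y\cos\theta$. The nominal pitch constraint then has error $\sin\theta\,W(y)x$. By (1), this vanishes only if $\sin\theta=0$ or every follower is collinear with its neighbors in the $xy$-projection.

Some restriction on the initial configuration in Theorem 3(i) is unavoidable, because a collinear cluster stays collinear. We do not claim that (R1) and (R3) are necessary.

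The followers need only local measurements in commonly oriented frames and the mode signal, but the planner must know the entire initial configuration. Measurement errors at a reset enter the new weights. We give no bound on their effect, on the clearance between agents, or on the path length. The constant $156$ is not optimized.

## VI. Examples

The graphs below are acyclic. Then $W_{ff}(u)$ is triangular with diagonal entries $u_j-u_k$, so every vector with distinct entries is admissible.

### A. A Closed Path of the Leaders

Place two leaders at $(0,0,0)$ and $(1,1,1)$, and their follower at $(4,3,-1)$. In the yaw mode, raise the second leader to $(1,1,2)$. The follower moves to $(4,3,-2)$.

Switch to the pitch mode, reset the weights, and lower the leader along the same segment. The coordinate $x+\iota z$ is multiplied by $(1+\iota)/(1+2\iota)=(3-\iota)/5$. Both leaders are back at their starting points, but the follower is at $(2,3,-2)$.

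### B. Three Leaders and Any Number of Followers

Let $m=3$. If each follower $i$ has neighbors $i-1$ and $i-2$, then $\{2,\dots,n\}$ is a cluster and moves only affinely.

Now give follower $i$ the neighbors $i-1$ and $i-3$, and let $S\subseteq\mathcal V_F$ have at least two elements. If $S$ lies in one residue class modulo $3$, then $\bar S\setminus S$ contains $\min S-3$ and all $i-1$ with $i\in S$. Otherwise $\bar S$ meets all three classes, and its least element in each class lies outside $S$. In both cases $|\bar S|\ge|S|+3$. All clusters are therefore triangles, and Theorem 3(i) applies for every $n\ge4$.

For $n=6$, the clusters are $\{1,3,4\}$, $\{2,4,5\}$, and $\{3,5,6\}$. Take

$$
x=(14,-8,0,-3,2,10),\qquad y=(3,-2,0,-1,1,2).
$$

The vectors

$$
v_{-1}=(0,-4,0,0,3,24),\quad v_0=(0,-5,0,0,5,25),\quad v_1=(0,-6,0,0,7,28)
$$

satisfy $v_s\in K(x+sy)$ and $v_{-1}-2v_0+v_1=(0,0,0,0,0,2)$. Three shears thus change the height of follower $6$ by any prescribed amount and return the other five agents to their places. Lemma 6 turns these shears into a collision-free maneuver whenever the six heights are distinct at the start and at the end.

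## VII. Conclusion

For localizable graphs with two neighbors per follower, we have determined which regular 3-D formations can be joined by switching complex Laplacians and resetting their weights under exact tracking. The affine shapes of the clusters are the only invariants, and $O(n)$ collision-free stages suffice. On suitable graphs, switching thus allows three leaders to shape a formation of any size. The optimal number of stages when the number of leaders grows, and the correction of errors made at the resets, remain open.
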